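# Universal Plans under Differential Constraints for Non-Expanding Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timperi, LaValle and LaValle showed that one sensorless action sequence can solve every planning problem for a point robot taking axis-parallel steps in a bounded, regular planar environment. They left differential constraints open. We settle this problem for robots with a compact state space whose dynamics separate nearby states subexponentially. We assume that grazing contacts have probability zero and that the robot cannot jam. If random actions then have a positive chance of reaching the goal from each state of positive clearance, one finite plan reaches it with certainty from all states. Hence every rich action sequence is universal, and need not depend on the robot. With collisions tested at the ends of suitable motion primitives, this covers every bracket-generating, driftless, left-invariant system on a connected Lie group, in every compact environment that has a null boundary and is the closure of its connected interior. With collisions tested along the whole motion, it covers rigid bodies, cars and accelerating point masses in piecewise smooth environments satisfying a cone or curvature condition. If exponential separation is allowed, there may be no universal plan at all.

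## 1 Introduction

A car is placed somewhere among unknown obstacles. It has no sensors, and a command that would cause a collision is simply not carried out. Is there a list of commands, written before the obstacles and the initial pose are chosen, that is certain to bring the car to any prescribed region?

Timperi, LaValle and LaValle [1] call such a list a *universal plan*. They construct one for finite grids from any rich number. From any normal number they construct one for a point robot taking axis-parallel dyadic steps in compact planar environments that admit connected grid representations. Their open problems include differential constraints, continuous plans based on rich sequences, and the discovery of optimal plans in continuous spaces.

Their proofs rest on finiteness: at a fixed step size, only finitely many grids and initial positions can be told apart. A car offers no such reduction, because no lattice of poses contains small turns. Nor can we treat finitely many small sets of initial poses in turn. While we attend to one set, collisions may cut each of the others into exponentially many pieces. Running the commands backward does not repair this, since the reverse of a cancelled command may well be carried out.

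We show that this cutting can be outrun if the dynamics do not also stretch the pieces exponentially. Theorem 1 states that, for a non-expanding robot that neither grazes nor jams, *a positive chance of success for random actions implies certain success for every rich sequence*. This confirms, for these robots, the suggestion in [1] that the complexity of a sequence matters more than its randomness. Section 4 verifies the hypotheses for standard robot models. Section 5 treats optimal plans, and Section 6 shows why the hypotheses on expansion and jamming are there.

Our results concern existence. We give no effective bound on the time to reach the goal, and we do not treat general driftless systems, such as a car with trailers.

## 2 Universal Plans

We separate two questions.

- **Q1:** For a given robot and environment, when does one finite plan work from a whole continuum of initial states?
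- **Q2:** Can one infinite plan serve all such robots and environments?

A robust answer to Q1 answers Q2, provided that the infinite plan contains every finite one approximately.

### 2.1 Rich Sequences

Actions are points of $U=[-1,1]^m$, and a *word* is a finite sequence of actions. We write $\mu$ for normalized Lebesgue measure on $U^L$, for any $L$. *Random* actions are independent with law $\mu$. Open subsets of $U^L$, and of the state space $X$ below, are understood in the relative topology.

**Definition 1 (Rich sequence).** An infinite action sequence is *rich* if, for every $L$, every non-empty open subset of $U^L$ contains a block of $L$ consecutive actions of the sequence.

Every tail of a rich sequence is rich. To obtain an example, enumerate the dyadic points of $U$ as $a_0,a_1,\dots$ and take a number whose expansion contains every finite digit string, such as Champernowne's. Output $a_i$ whenever exactly $i$ zeros separate two consecutive non-zero digits. If we instead enumerate the finitely supported dyadic points of $[-1,1]^{\mathbb N}$, and let each robot read the first $m$ coordinates, the same sequence serves every $m$.

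Extracting one sequence for all instances from a random one goes back to Aleliunas et al. [2]. The closest continuous results concern the deterministic chaos game [3, 4], in which rich sequences produce dense orbits for various systems of *continuous* maps. The passage from one word that works for all points to all rich sequences is used in [4]. Collisions make our maps discontinuous, and this is the difficulty addressed here. Buzzi's theorem that piecewise isometries have zero entropy [5] expresses the related principle that cutting without stretching creates little complexity. We do not use that theorem. Unbounded environments raise different questions [6], which we leave aside.

### 2.2 Basic Concepts and Notation

**Definition 2 (Robot).** A *robot in its environment* consists of:

1. a compact subset $X$ of a connected Riemannian manifold $M$;
2. a continuous *free motion* $F:M\times U\to M$;
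3. a closed set $A\subset X\times U$ of *accepted* pairs, with $F(A)\subset X$;
4. a continuous *stop map* $S:M\to M$ with $S(X)\subset X$;
5. a continuous *clearance* $h:X\to[0,\infty)$ with $h\circ S=h$ on $X$.

A plan $(u_1,u_2,\dots)$ produces the states $x_1=x_I$ and $x_{t+1}=f(x_t,u_t)$, where

$$
f(x,u)=\begin{cases}F(x,u),&(x,u)\in A,\\ S(x),&(x,u)\notin A.\end{cases}
$$

For a kinematic robot, $S$ is the identity, as in [1]. For a robot with momentum, $S$ sets the velocity to zero.

Put $X^\circ=\{h>0\}$. A pair $(x,u)$ with $x\in X^\circ$ is *regular* if it is rejected, or if it lies in the interior of $A$ and $h(F(x,u))>0$. The regular pairs form an open set, on which $f$ is continuous and takes values in $X^\circ$.

**Definition 3 (Non-expanding).** The robot is *non-expanding* if every composition of at most $T$ maps chosen from $S$ and the maps $F(\cdot,u)$ is $\Lambda(T)$-Lipschitz, where $\Lambda(T)\ge1$ and $\log\Lambda(T)=o(T)$.

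**Definition 4 (Non-grazing).** The robot is *non-grazing* if:

- (i) for each $x\in X^\circ$, the pair $(x,u)$ is regular for almost every $u$;
- (ii) for each $x\in X$, the set of accepted $u$ with $h(F(x,u))=0$ is null.

**Definition 5 (Jamming).** The robot *cannot jam* if there are $k\ge1$ and a non-empty open set $V_0\subset U^k$ such that, whenever a word of $V_0$ is executed from a state of $X$, at least one of its actions is accepted.

**Definition 6 (Accessible goal).** An open set $G\subset X$ is *accessible* if, from each $x\in X^\circ$, random actions visit $G$ with positive probability.

No uniformity in $x$ is required. It suffices that some word leads from $x$ to $G$ through regular pairs, since the set of such words is open.

## 3 Universal Plans for Non-Expanding Robots

**Theorem 1 (Universal plan).** *Consider a non-expanding, non-grazing robot that cannot jam, and let $G$ be accessible. Let $j\ge0$, and let $V\subset U^j$ be open and non-empty. Then there are $T$ and a non-empty open set $\mathcal W\subset U^T$ with the following property. For every word in $\mathcal W$ and every $x_I\in X$, there is a stage $t$ at which*

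$$
x_t\in G\quad\text{and}\quad (u_t,\dots,u_{t+j-1})\in V. \tag{1}
$$

*In particular, every rich sequence visits $G$ infinitely often from every initial state, and the time of the first visit is bounded independently of that state.*

The case $j=0$ is the planning problem. Larger $j$ is used in Section 5.

We will cover $X$ by tiny sets and follow them under random actions. The sets branch when a collision cuts them, and die when they reach the goal. We show that this branching process is subcritical. Sets touching an obstacle need separate treatment, since they may be cut with high probability however small they are.

### 3.1 Three Uniform Estimates

Divide $U$ into $n^m$ congruent closed cubes. Let $B_1,B_2,\dots$ be independent, uniformly chosen cubes of this division. For $O\subset X\times U^L$, write $O_x=\{w:(x,w)\in O\}$.

**Lemma 1 (From points to small sets).** *Let $Y\subset X$ be compact. Let $O$ be the union of finitely many open sets $O_i\subset X\times U^L$, and suppose that $\mu(O_x)>\alpha$ for all $x\in Y$. Then there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$, and $C\subset X$ meets $Y$ and has diameter at most $\varepsilon$, then with probability greater than $\alpha$ the set $C\times B_1\times\dots\times B_L$ is contained in a single $O_i$.*

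*Proof.* Use the maximum metric on products. For $x\in Y$, choose a compact $K_x\subset O_x$ with $\mu(K_x)>\alpha$. By compactness there is $r_x>0$ such that, for each $w\in K_x$, the open ball of radius $2r_x$ about $(x,w)$ lies in one $O_i$.

Cover $Y$ by finitely many open balls of centre $x$ and radius $r_x$, and let $\varepsilon$ be the least of their radii. Choose $n_0$ so that the cubes have diameter less than $\varepsilon$ for $n\ge n_0$. The set $C$ meets one of these balls, with centre $x$ say. If $B_1\times\dots\times B_L$ meets $K_x$, the required inclusion holds. This happens with probability at least $\mu(K_x)$. $\square$

The same choice of $K_x$ shows that $x\mapsto\mu(O_x)$ is lower semicontinuous for every open $O$.

For the rest of this section, assume the hypotheses of Theorem 1. Put $q=\mu(V_0)/2$, and define the closed sets

$$
D^\rho=\{(x,u)\in A: h(F(x,u))\le\rho\}.
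$$

**Lemma 2 (Close landings are rare).** *For every $\delta>0$ there is $\rho>0$ such that $\mu(D^\rho_x)<\delta$ for all $x\in X$.*

*Proof.* The sets $\{x:\mu(D^\rho_x)<\delta\}$ are open, by lower semicontinuity applied to the complement of $D^\rho$. They increase as $\rho$ decreases, and they cover $X$ by Definition 4(ii). Since $X$ is compact, one of them equals $X$. $\square$

Let $O^L\subset X\times U^L$ be the set of pairs $(x,w)$ such that, when $w$ is executed from $x$, all $L$ transitions are regular and (1) holds at some stage. This set is open.

**Lemma 3 (Uniform chance of success).** *There are $L\ge k$ and $p>0$ such that $\mu(O^L_x)>p$ for all $x\in X^\circ$.*

*Proof.* By Definition 4(i) and induction, random actions started in $X^\circ$ almost surely produce only regular transitions. Thus $\mu(O^L_x)$ is non-decreasing in $L$. It is eventually positive, because $G$ is accessible and $\mu(V)>0$.

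Take $\rho_1$ from Lemma 2 with $\delta=q/k$, and let $K=\{h\ge\rho_1\}$. This is a compact subset of $X^\circ$. Lower semicontinuity gives $L_1$ and $p_1>0$ such that $\mu(O^{L_1}_y)\ge p_1$ for all $y\in K$.

Now start at any $x\in X^\circ$. The first $k$ actions form a word of $V_0$ with probability $2q$. The probability that one of them is accepted and lands at clearance at most $\rho_1$ is at most $q$. Hence the robot enters $K$ within $k$ steps with probability at least $q$. The actions following its first entry are again random. We may therefore take $L=k+L_1$ and $p=qp_1/2$. $\square$

### 3.2 Proof of Universality

*Proof of Theorem 1.*

**Constants.** With $L$ and $p$ from Lemma 3, set

$$
c=\frac{\min\{p,q\}}4,\qquad W=\frac{2^{L+1}}q,\qquad \delta=\frac{c}{2^{2L+1}W}.
$$

Take $\rho$ from Lemma 2 for this $\delta$. Call a non-empty subset of $X$ *safe* if $h\ge\rho$ on all of it, and *unsafe* otherwise.

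A set $C\subset X$ and a cube $B$ determine two *children*:

$$
C^+=F\big(A\cap(C\times B)\big),\qquad
C^-=\{S(x):x\in C,\ (x,u)\notin A\text{ for some }u\in B\}.
$$

Empty children are discarded. If $x\in C$ and $u\in B$, then $f(x,u)$ belongs to a child. If $C$ is safe, so is $C^-$, because $h\circ S=h$.

By Lemma 1 there are $\varepsilon\in(0,1)$ and $n_0$ such that the following hold for all $n\ge n_0$ and all non-empty $C\subset X$ of diameter at most $\varepsilon$.

- **(a)** With probability at least $1-\delta$, the child $C^+$ is empty or safe.
- **(b)** If $C$ is safe, then with probability at least $1-\delta$ it has only one child.
- **(c)** If $C$ is safe, then $C\times B_1\times\dots\times B_L\subset O^L$ with probability at least $p$.
- **(d)** With probability at least $q$, we have $B_1\times\dots\times B_k\subset V_0$.

For (a), apply the lemma to the complement of $D^\rho$, with $Y=X$. For (b), apply it to the interior and the complement of $A$, with $Y=\{h\ge\rho\}$, using Definition 4(i). For (c), apply it to $O^L$ with the same $Y$. For (d), apply it to $X\times V_0$.

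**Horizon and resolution.** Let $d=\dim M$ and $T=NL$. The compact set $X$ can be covered by

$$
J\le C_0\big(2\Lambda(T)/\varepsilon\big)^d
$$

subsets of diameter at most $\varepsilon/(2\Lambda(T))$, where $C_0$ depends only on $X$ and $M$. Since $\log\Lambda(T)=o(T)$, we can fix $N$ so that

$$
JW(1-c)^N<1. \tag{2}
$$

Each pattern of at most $T$ acceptances and rejections defines a composition of $F$ and $S$. It is a uniformly continuous function of the initial state in $X$ and of the actions. There are finitely many patterns. We can therefore fix $n\ge n_0$ so that changing the actions within their cubes changes the value of any such composition by at most $\varepsilon/2$.

Consequently, for any sequence of cubes, every descendant of a covering set during the first $T$ steps has diameter at most $\varepsilon$.

**The branching process.** Start with the $J$ covering sets and use the random cubes $B_1,\dots,B_T$, in $N$ blocks of length $L$. In each block, a set $C$ is *removed* if its product with the cubes of that block lies in $O^L$. Every other set is replaced by its descendants after those $L$ steps, counted with multiplicity.

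Give safe sets weight $1$ and unsafe sets weight $W$. We claim that, in one block, each set is replaced by sets whose expected total weight is at most $1-c$ times its own.

To prove this, follow all descendants of $C$ through the block, whether or not $C$ is removed. Say that a *fault* occurs if some set has a non-empty unsafe child $C^+$, or if some safe set has two children. Fewer than $2^L$ sets are given a step. By (a) and (b), conditioned on the earlier cubes, each causes a fault with probability at most $2\delta$. The final weight never exceeds $2^LW$. Outcomes with a fault therefore contribute at most

$$
2^L\cdot2\delta\cdot2^LW=c
$$

to the expected weight.

Suppose that $C$ is safe. Without a fault, it has a single descendant, which is safe. By (c), it is removed with probability at least $p$. The expected weight is thus at most

$$
1-p+c\le1-c.
$$

Suppose that $C$ is unsafe. Without a fault, every descendant whose ancestry includes an acceptance is safe, and there are at most $2^L$ of these. The only other possible descendant is obtained by $L$ rejections. By Definition 5, it is empty whenever the event in (d) occurs. The expected weight is thus at most

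$$
2^L+(1-q)W+c=(1-q/2)W+c\le(1-c)W.
$$

This proves the claim.

**Extinction.** The blocks are independent, so the expected total weight after $N$ blocks is less than $1$, by (2). Every set has weight at least $1$. Hence, for some choice of $B_1,\dots,B_T$, no set remains. Let $\mathcal W$ be the interior of their product.

Execute a word of $\mathcal W$ from any $x_I\in X$. Initially the state belongs to a covering set, and at each step it passes to a child. At the start of some block it must therefore belong to a set that is removed. By the definition of $O^L$, condition (1) holds during that block.

Finally, every tail of a rich sequence contains a word of $\mathcal W$, and this word succeeds from whatever state the robot then occupies. $\square$

## 4 Robots with Differential Constraints

We consider two collision rules. The *endpoint rule* is that of [1]: an action is accepted if it ends in the environment. The *swept rule* requires the whole motion to stay there. Throughout, an *environment* is a non-empty compact set that is the closure of its connected interior. Clearance is the distance to its complement, truncated at $1$.

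We will use one observation repeatedly. Suppose that $S$ is the identity, and that each $z\in X$ has a neighbourhood in $X$ on which all actions in some non-empty open set are accepted. Then the robot cannot jam. Indeed, take a finite subcover, and let $V_0$ be the product of the corresponding sets of actions.

### 4.1 The Endpoint Rule

Let $H$ be a connected Lie group. Examples include the poses of a car or an aircraft, the joint angles of an arm, and products of these for a team of robots. An action causes a displacement $E(u)\in H$ in the robot's own frame, so that $F(x,u)=xE(u)$. Let $S$ be the identity. In a right-invariant Riemannian metric every $F(\cdot,u)$ is an isometry, so the robot is non-expanding.

Call $E$ a *full family of primitives* if it is real analytic near $U$ and $E(U)$ contains a neighbourhood of the identity.

Every driftless left-invariant system whose fields $\xi_1,\dots,\xi_l$ generate the Lie algebra has such a family, for any bound $\tau>0$ on the duration of each piece. By Krener's theorem [7], for suitable indices the map

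$$
E_0(u)=\exp(\tau u_1\xi_{i_1})\cdots\exp(\tau u_d\xi_{i_d})
$$

has an image with non-empty interior. Then $E(u,u')=E_0(u)E_0(u')^{-1}$ is full, and each of its primitives obeys the differential constraints.

**Corollary 1 (Invariant systems).** *Let $E$ be a full family of primitives, and let $X\subset H$ be an environment whose boundary has Haar measure zero. Under the endpoint rule, every rich sequence visits every non-empty open $G\subset X$ from every $x_I\in X$.*

*Proof.* By Sard's theorem, $E$ has full rank somewhere. By analyticity, it has full rank almost everywhere. Thus, for each $x$, we have $xE(u)\notin\partial X$ for almost every $u$. This gives both parts of Definition 4.

Each $z\in X$ is a limit of interior points, so $zE(u)$ is interior for some $u$. The same holds for nearby states and actions. Hence the robot cannot jam.

Any two points of the connected interior are joined by a chain of interior points whose successive displacements lie in $E(U)$. These transitions are regular, and $G$ meets the interior. Therefore $G$ is accessible, and Theorem 1 applies. $\square$

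### 4.2 The Swept Rule

The endpoint rule permits a motion to clip an obstacle. To forbid this, we need more regular boundaries.

Call an environment $Q$ *piecewise smooth* if $\partial Q$ is a finite union of smooth submanifolds of positive codimension, and near each point of a piece of codimension one, $Q$ occupies exactly one side of that piece. Semialgebraic environments have this property, by stratification [8]. Call $Q$ *Lipschitz* if, near each boundary point, it is the epigraph of a Lipschitz function in some smooth chart.

**Lemma 4 (Grazing paths are rare).** *Let $Q$ be piecewise smooth, and let $\gamma(u,s)$, $0\le s\le1$, be a smooth family of paths in its ambient manifold. Suppose that, on one open set of actions of full measure, $u\mapsto\gamma(u,s)$ is a submersion for every $s\in(0,1]$. Then for almost every $u$, the endpoint $\gamma(u,1)$ is not on $\partial Q$, and the path leaves $Q$ if it meets $\partial Q$ at some $s\in(0,1)$.*

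*Proof.* The first assertion follows because $\partial Q$ is null. By the parametric transversality theorem [9], for almost every $u$ the path on $(0,1)$ is transverse to all boundary pieces. It then misses the pieces of codimension at least two, and crosses any other piece that it meets. $\square$

For a robot with such paths, the swept rule is non-grazing. From an interior position, almost every path either leaves $Q$ or stays in its interior, and both alternatives are regular. From any position, almost no path ends on $\partial Q$.

We treat three models.

**(A) The generalized mover.** Let $\xi_1,\dots,\xi_m$ be a basis of the Lie algebra of $H$, and write $u\cdot\xi=\sum u_i\xi_i$. The action $u$ follows the path $x\exp(s\tau\,u\cdot\xi)$. Here $\tau>0$ is small enough that $\exp$ is a local diffeomorphism on the displacements used. The environment is $X=Q\subset H$.

**(B) The Reeds–Shepp car** [10]. The state is a planar position and a heading, and $X=Q\times\mathbb S^1$. Given a minimum turning radius $r$ and $0<\tau\le r$, the action $u$ drives an arc of curvature $u_1/r$ and signed length $\tau u_2$. For a disc-shaped car, $Q$ is the set of allowed centres.

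Say that $Q$ has *room to turn* if there are $R>r$ and $a>0$ such that each $y\in Q$ lies in a closed disc of radius $R$ whose part within distance $a$ of $y$ is contained in $Q$. This permits narrow corridors and convex polygonal obstacles. Corners of the room must be rounded.

**(C) The accelerating point mass** [11]. The state is $(y,v)$ with $y\in Q\subset\mathbb R^m$. Given $a>0$, the action $u$ follows $y+sv+s^2au/2$ and ends with velocity $v+au$. A rejected action stops the robot: $S(y,v)=(y,0)$. An accepted action ends with speed at most $v_0=\operatorname{diam}Q+a\sqrt m/2$, so we take $X=Q\times\{|v|\le v_0\}$.

In (A) and (B), $S$ is the identity. In (B) and (C), clearance refers to the position $y$.

**Corollary 2 (Movers, cars and point masses).** *Let $Q$ be a piecewise smooth environment. Under the swept rule, every rich sequence visits $G$ from every $x_I\in X$ in each of the following cases:*

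- *model (A), if $Q$ is Lipschitz and $G$ is open and non-empty;*
- *model (B), if $Q$ has room to turn and $G$ is open and non-empty;*
- *model (C), if $Q$ is Lipschitz and $G$ is open and contains a state at rest.*

*Proof.* We check the hypotheses of Theorem 1.

**(A)** The free motions are isometries, and Lemma 4 applies by the choice of $\tau$. Short reversible steps within the interior connect any two interior points, so $G$ is accessible.

At a boundary point, take an epigraph chart and a left-invariant field that is vertical there. From nearby states, short flows of nearby fields have velocities in the upward cone of the Lipschitz graph. They therefore stay in $Q$. Near an interior point, all sufficiently short steps are accepted. Hence the robot cannot jam.

**(B)** The free motions are right translations of $SE(2)$, and so are isometries. In the car's frame, the position after signed length $\sigma$ at curvature $\kappa$ is

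$$
\big(\kappa^{-1}\sin\kappa\sigma,\ \kappa^{-1}(1-\cos\kappa\sigma)\big).
$$

The Jacobian in $(\kappa,\sigma)$ has absolute value $(1-\cos\kappa\sigma)/\kappa^2$, interpreted as $\sigma^2/2$ at $\kappa=0$. It is non-zero when $\sigma\ne0$, since $|\kappa\sigma|\le1$. Thus Lemma 4 applies on $\{u_2\ne0\}$.

The straight and turning fields are bracket-generating and may be followed in both directions. By the Chow–Rashevskii theorem [7], their arcs join any two states within the connected open set $\operatorname{int}Q\times\mathbb S^1$. Splitting these arcs into short pieces shows that $G$ is accessible.

It remains to exclude jamming. Fix $r<R_1<R_2<R$ and $b>0$ with $R_2^2+b^2<R^2$. Consider the four open sets of actions given by

$$
1/R_1<|\kappa|<1/r,\qquad 0<|\sigma|<\sigma_0,
$$

with the signs of $\kappa$ and $\sigma$ prescribed. We show that, for a sufficiently small $\sigma_0\le\min\{a,\tau\}$, every state accepts all actions in one of these sets. Their product then serves as $V_0$.

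Put the origin at the centre of the disc provided for the car's position. Let $e$ and $\nu$ be the heading and its left normal, and let $g=|y|^2-R^2$ along the arc. Then

$$
g(0)\le0,\qquad g'=2\,y\cdot e,\qquad g''=2(1+\kappa\,y\cdot\nu).
$$

Choose the signs so that $\sigma g'(0)\le0$ and $\kappa\,y(0)\cdot\nu(0)\le0$. If $|y(0)|\le R-\sigma_0$, the arc stays in the disc. Otherwise, for small $\sigma_0$, either $|y\cdot e|\ge b$ or $|y\cdot\nu|\ge R_2$ at the start.

In the first case, $g$ decreases along the arc. In the second, $g''(0)\le2(1-R_2/R_1)<0$, so $g$ is concave along the arc and again does not increase. The derivatives of $g'$ and $g''$ are bounded in terms of $R$ and $r$, so one $\sigma_0$ works for all states. The arc stays in the disc and within distance $a$ of its start, and hence in $Q$.

**(C)** A difference $(\Delta y,\Delta v)$ of two states is sent to $(\Delta y+\Delta v,\Delta v)$ by a free motion, and to $(\Delta y,0)$ by a stop. Thus $\Lambda(T)=T+2$ suffices. Lemma 4 applies because the position is an invertible affine function of $u$ for each $s>0$.

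After one rejected action the robot is at rest. From rest its paths are straight segments, and the cone argument in (A) gives finitely many open sets of actions, one of which is accepted. Hence the robot cannot jam.

For accessibility, start in $X^\circ$. With positive probability, all of the first $\lceil4v_0/a\rceil+1$ actions have $u_1>1/2$. They cannot all be accepted, because the speed would exceed $v_0$. So with positive probability the robot comes to rest at an interior position. From $(y,0)$, the word $(u,-u)$ leads along a segment to $(y+au,0)$. Short moves of this kind join any two interior states at rest through regular transitions, and $G$ contains such a state. $\square$

## 5 Learning Optimal Plans

Suppose that the robot can detect an open initial region $I$ and an open goal region $G$, and that each action has a continuous cost $\ell(u)\ge0$. As in [1], the robot records its actions since the latest visit to $I$. On reaching $G$, it keeps the record if it is the cheapest so far.

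Let $\ell^*$ be the infimum of the costs of words that lead from some state of $I$ to $G$ through regular transitions. In the models of Section 4, these include all words whose motions stay in the interior of the environment.

**Proposition 1 (Learning optimal plans).** *Consider a non-expanding, non-grazing robot that cannot jam, and suppose that every non-empty open subset of $I$ is accessible. If $\ell^*<\infty$, then under every rich sequence, and from every initial state, the stored cost decreases to a limit that is at most $\ell^*$.*

*Proof.* Given $\eta>0$, choose $x\in I$ and a word of cost less than $\ell^*+\eta$ leading from $x$ to $G$ through regular transitions. There are open neighbourhoods $I'\subset I$ of $x$ and $V$ of this word such that every word of $V$ leads from every state of $I'$ to $G$ at cost less than $\ell^*+\eta$.

Apply Theorem 1 to $I'$ and $V$. At some stage the robot is in $I'$ and executes a word of $V$. It records this word or a part of it, so the stored cost falls below $\ell^*+\eta$. $\square$

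The accessibility assumption holds in Corollary 1 and in cases (A) and (B) of Corollary 2.

## 6 Limits of Universality

The assumption on expansion cannot be dropped. The following example uses a standard nested-interval argument.

**Proposition 2 (Expansion can defeat every plan).** *Let $X=\mathbb R/\mathbb Z$ and $F(x,u)=3x+u$, with every action accepted, $S$ the identity and $h=1$. Let $G$ be an open arc of length $1/4$. The robot is non-grazing and cannot jam, and $G$ is accessible. Nevertheless, for every infinite plan, some initial state never visits $G$.*

*Proof.* The stated properties are immediate, since a random action enters $G$ with probability $1/4$ from every state.

Take a closed arc of length $1/4$ disjoint from $G$. Its image under the next action is an arc of length $3/4$. Removing $G$ leaves at most two closed arcs of total length at least $1/2$. One of them contains a closed arc of length $1/4$.

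Repeating this construction and pulling the arcs back gives nested non-empty compact sets of initial states. A point of their intersection avoids $G$ forever. $\square$

Accessibility and the absence of jamming are necessary for the finite plans of Theorem 1, in the following sense.

**Proposition 3 (Necessary conditions).** *If a non-empty open set of words visits $G$ from every state, then $G$ is accessible. If this holds for two goals, and no sequence $x,S(x),S^2(x),\dots$ meets both, then the robot cannot jam.*

*Proof.* A non-empty open set of words has positive probability, which gives the first assertion. For the second, let $V_0$ consist of the concatenations of a word for the first goal with a word for the second. An execution in which every action is rejected visits only iterates of $S$, so it cannot visit both goals. $\square$

For example, a car jams under the swept rule in a square room. If it stands in a corner with its heading perpendicular to the bisector, it rejects every arc of non-zero length. Some condition such as room to turn is therefore needed for a finite plan to work from all states.

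## 7 Conclusions

For non-expanding robots that neither graze nor jam, the possibility of reaching a goal by chance from every state of positive clearance is enough to guarantee that every rich sequence reaches it. One fixed sequence, decoded from Champernowne's number, therefore serves all the invariant systems, movers, cars and point masses of Section 4, in all environments satisfying the conditions stated there.

Three questions remain open here. The first is whether an infinite plan can steer a car from every interior state of a polygonal room under the swept rule. The second is whether reversibility can replace non-expansion among obstacles, which would cover trailers and other driftless systems. The third is whether an explicit rich sequence can achieve a time bound comparable to that of random actions.
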